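\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\var}{\mathrm{Var}}
\newcommand{\exc}{\mathrm{Exc}}
\newcommand{\app}{\mathrm{App}}
\newcommand{\hel}{\mathrm{Hel}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Converting Precision Gains into Sample Size Reductions When Few Outcomes Are Observed: A Square Law for Covariate-Adjusted Trials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adjustment for prognostic variables can reduce the number of participants that a randomized trial needs. The size of the reduction is unknown in advance, and it must often be decided while most primary outcomes are unobserved. We ask how much of it can be realized when only $m$ outcomes are available before enrollment closes, if Type I error and power must be guaranteed under randomization alone. The answer is governed by $m^2$. For every class of regression functions, we bound the expected excess sample size of any such design from below in terms of the minimax risk of learning the regression function from about $m^2$ participants. We then construct a blinded design that is valid in finite samples, with no condition on the covariates. In large trials it attains the bound, up to constants, whenever series estimators are rate optimal. The optimal relative excess has order $1/m+D/m^2$ for linear models with $D\le m^2$ terms, and order $1/m+m^{-4s/(2s+d)}$ for $s$-smooth functions of $d$ variables. The design relies on the baseline variables of participants who are still awaiting their outcomes. Without these variables, or with logistic in place of linear regression, the number of outcomes needed rises from about $\sqrt D$ to nearly $D$.
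\end{abstract}

\section{Introduction}

In many randomized trials the primary outcome is measured months after enrollment. When the decision to close enrollment is made, many participants are then in the pipeline: their baseline variables are known, but their primary outcomes are not. The only outcomes in hand may come from a pilot study or from the earliest participants.

Covariate adjustment can substantially improve precision (Tsiatis et al., 2008; Lin, 2013). Qian, Rosenblum and Qiu (2019) expressed the best possible gain through the prognostic value of baseline variables and a short-term outcome, the treatment effect heterogeneity, and the size of the pipeline. From a stroke trial with 100 participants, they projected a sample size reduction of about 35\%. Their simulations set the maximum sample size as though the gain were known. For practice, they proposed re-estimating the sample size once about half of the outcomes are observed, and they advised having 20 outcomes per adjustment variable. They noted that long delays make such re-estimation infeasible, and they left its effect on power and sample size open.

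Two-stage sampling and internal pilots have a long history (Stein, 1945; Cox, 1952; Wittes and Brittain, 1990); see Maeda et al.\ (2026) for recent work on small pilots. Van Lancker et al.\ (2022) combined covariate adjustment with information monitoring. Li et al.\ (2021) and Schuler (2021) projected the gain from external data. These methods do not determine how much of the gain a trial can realize from a given number of outcomes.

We address that question. A design sees $m$ outcomes before closing enrollment, and it must control both error probabilities at every distribution. We compare its expected sample size with the size dictated by the semiparametric efficiency bound. The main finding is a square law. Whatever the adjustment method, $m$ outcomes can secure at most the gain that could be learned from about $m^2$ outcomes. For least squares adjustment, that much can be secured.

Three consequences stand out. First, a trial adjusting for $D$ variables can be sized almost optimally once $m$ is large compared with $\sqrt D$, long before the regression can be fitted. Second, this is possible only by using the baseline variables of pipeline participants. Qian et al.\ showed that these add no precision in the absence of heterogeneity, yet they can decide whether any sample size is saved. Third, the corresponding statement for logistic regression is false.

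The closest mathematical results concern estimation of a residual variance. In linear models with known covariate covariance and moment conditions, order $\sqrt D$ observations are necessary and sufficient (Ingster et al., 2010; Dicker, 2014; Kong and Valiant, 2018). Robins et al.\ (2008, 2009) treat smooth regression functions. Our variance estimator is a finite population version of the $U$-statistics in this literature. Polynomial relations between certifying a good predictor and learning one appear in Vadhan (2017) and Kothari and Livni (2018), and Mutreja and Shafer (2023) give a square-root bound in terms of VC dimension. To our knowledge, the lower bound for arbitrary classes, the optimal rates for sample size, and their attainment without conditions on the covariates are new. The rates differ from those for estimation.

Section~\ref{sec:notation} gives notation and assumptions. Section~\ref{sec:lower} presents the lower bound, and Section~\ref{sec:design} the design that attains it. Section~\ref{sec:impact} examines pipeline variables and the working model. Limitations are discussed in Section~\ref{sec:discussion}. Proofs are in the Supplementary Material.

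\section{Notation and Assumptions}\label{sec:notation}

Participant $i$ has data $O_i=(W_i,A_i,L_i,Y_i)$: a vector of baseline variables, a binary study arm, a vector of short-term outcomes (possibly empty), and a binary primary outcome. The $O_i$ are independent draws from an unknown distribution $P$, on which we make one assumption.

\begin{assumption}\label{as:rand}
(Randomization) $A$ is independent of $W$, and $P(A=1)=1/2$.
\end{assumption}

The first $m$ participants are fully observed before enrollment closes. For each later participant, only a pipeline record $Z_i$ is available at that time.

\begin{assumption}\label{as:pipe}
(Pipeline Data) Either $Z_i=(W_i,L_i)$ for all $i>m$, or $Z_i=(W_i,A_i)$ for all $i>m$.
\end{assumption}

Thus the short-term outcomes of pipeline participants may be used only in blinded form.

A \emph{design} consists of a finite sample size $N\ge m$ and a test. The event $\{N=k\}$ is determined by $O_1,\dots,O_m$, $Z_{m+1},\dots,Z_k$ and an independent random variable $U$. The test is conducted after follow-up is complete, and it may be any function of $U,O_1,\dots,O_N$.

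Let $\Delta=E(Y\mid A=1)-E(Y\mid A=0)$ and fix $\delta>0$. A design is \emph{valid} if, for every $P$ satisfying Assumption~\ref{as:rand}, it rejects with probability at most $\alpha$ when $\Delta\le0$ and at least $1-\beta$ when $\Delta\ge\delta$. These probabilities are unconditional. Write $\Phi$ for the standard normal distribution function, $z_a=\Phi^{-1}(1-a)$, and $z=z_\alpha+z_\beta$.

\begin{assumption}\label{as:err}
(Error Rates) $0<\alpha\le\beta<1/2$ and
$(1-\beta)/\Phi'(z_\beta)-\alpha/\Phi'(z_\alpha)>z/2$.
\end{assumption}

For $\alpha=0.025$ and $\beta=0.2$ the two sides are $2.43$ and $1.40$. The inequality excludes power so low that randomizing between no trial and a larger trial would beat a fixed sample size.

Put $n=z^2/\delta^2$, the usual size of an unadjusted trial with event probability $1/2$. Let $f_P(W)=E(Y\mid W)$ and define
\begin{equation}\label{eq:v}
v(P)=4E\{\var(Y\mid W)\}=2\Big(1+\frac\gamma2-R_W^2\Big)\sum_{a=0}^1\var(Y\mid A=a)+\Delta^2 .
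\end{equation}
Here, as in Qian et al.\ (2019), $R_W^2$ and $\gamma$ are $\sum_a\var\{E(Y\mid W,A=a)\}$ and the variance of the conditional treatment effect, each divided by $\sum_a\var(Y\mid A=a)$. Apart from $\Delta^2$, which is negligible for effects of order $\delta$, \eqref{eq:v} is their efficiency bound at complete follow-up. So $nv(P)$ is the sample size that realizes the entire precision gain. The \emph{excess sample size} of a design is
\[
\exc(P)=E_P(N)/n-v(P).
\]
The first $m$ records could instead come from a separate pilot study in the same population. Leaving them out of $N$ changes the excess by $m/n$, which is absorbed in all our bounds.

Throughout, $4\le m\le n$ and $\kappa\in(0,1/2)$ is fixed. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(\alpha,\beta,\kappa)$ and may change from line to line.

\section{Best Possible Sample Size Reduction}\label{sec:lower}

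\subsection{Lower Bound}

Let $\cP_0$ consist of the distributions under which $A$ is independent of $(W,L,Y)$ and $g(W,L)=E(Y\mid W,L)$ lies in $[\kappa,1-\kappa]$. A \emph{class} $\cC=\{P_g:g\in\cF\}\subset\cP_0$ is specified by a law $\mu$ for $(W,L)$ and an arbitrary set $\cF$ of such functions $g$. It describes where we hope to save participants; validity is still required everywhere. Define
\[
\exc^*(\cC)=\inf_{\text{valid designs}}\ \sup_{P\in\cC}\exc(P),
\qquad
\cR(M)=\inf_{\hat f}\ \sup_{P\in\cC}E_P\|\hat f-f_P\|^2 .
\]
The norm is that of $L^2(\mu)$, and $\hat f$ ranges over estimators based on $M$ complete records. Thus $\cR$ is the minimax learning curve of the class. Both the design and $\hat f$ may depend on $\mu$ and $\cF$.

The first result says that a valid design cannot enroll much less than would be needed in any scenario that it fails to rule out. Write $\hel^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$.

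\begin{lemma}\label{lem:compare}
Suppose Assumptions~\ref{as:rand}--\ref{as:err} hold, and consider a valid design. Let $Q'$ be the law of $N$ when $P$ is drawn from a prior on $\{P\in\cP_0:v(P)\ge v_0\}$, where $v_0>0$. For every law $Q$ on the nonnegative integers,
\[
\frac1n\int k\,dQ(k)\ \ge\ v_0-C\,\hel^2(Q,Q')-C\sqrt{m/n}.
\]
\end{lemma}

\begin{theorem}\label{thm:lower}
Suppose Assumptions~\ref{as:rand}--\ref{as:err} hold. Let $\cC$ be any class and $M$ any positive multiple of $m$.
\begin{enumerate}
\item[(i)] We have
\[
\exc^*(\cC)\ge4\cR(M)-Cm^2/M-C\sqrt{m/n}.
\]
\item[(ii)] If every $g\in\cF$ depends on $W$ only, then
\[
\exc^*(\cC)\ge4\cR(2M)-4e^{-cM/m^2}\cR(M)-C\sqrt{m/n}.
\]
\item[(iii)] If $\cF$ contains the constant function $\kappa$, then $\exc^*(\cC)\ge c/m-C\sqrt{m/n}$.
\end{enumerate}
\end{theorem}

The constants do not depend on the class or on the dimension of the variables. By part (i), any prognostic signal that cannot be learned from $M\gg m^2$ records is lost for sample size reduction. This holds even if the completed trial is large enough to learn that signal perfectly. Part (ii) gives the same conclusion at the level of rates, when $\cR(m^2)$ is small.

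\subsection{Why the Square Appears}

Draw $g$ from a prior, and imagine an observer who has seen $j$ additional records. The observer's posterior mean is itself a legitimate regression function. It has more residual variance than $g$ on average, and a valid design must have adequate power under it.

Given those records, a single new outcome has the same distribution under $g$ as under the posterior mean. The two can be told apart only through dependence among the $m$ outcomes. This dependence is bounded by $m$ times the fall in the Bayes learning curve between $j$ and $j+m$, or roughly $m^2$ times its slope. The curve is bounded and decreasing, so its slope is $O(1/M)$ somewhere before $M$. When $M\gg m^2$, the design must therefore budget for the larger variance.

This conditioning device comes from information-theoretic proofs of finite de Finetti theorems and from correlation rounding (Gavalakis and Kontoyiannis, 2021; Raghavendra and Tan, 2012). It yields sharp rates here because the Hellinger distance in Lemma~\ref{lem:compare} is squared.

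\section{Design that Uses the Baseline Variables of Pipeline Participants}\label{sec:design}

\subsection{Construction and Guarantee}

Let $\phi(W)\in\mathbb R^D$, $D\ge1$, be any prespecified vector of regressors. Its approximation error is
\[
\app(P,\phi)=\inf_{b\in\mathbb R^D}E\{f_P(W)-b^\top\phi(W)\}^2 .
\]
Set
\[
\varepsilon=\frac1m+\frac D{m^2}+\sqrt{\frac{m+D}n},\qquad
T=\big\lceil\sqrt{(m+D)n}\,\big\rceil,\qquad r_0=\kappa/6 .
\]
The design has three steps and involves two constants $C_1,C_2$.

\medskip\noindent\emph{Step 1: Forecast the residual variance.} Enroll $T$ participants. Let $H$ be the $T\times T$ orthogonal projection onto the column space of the matrix with rows $\phi(W_1),\dots,\phi(W_T)$. It depends only on baseline variables. From the $m$ observed outcomes, compute
\begin{equation}\label{eq:rhat}
\hat r=\frac1m\sum_{i\le m}(1-H_{ii})Y_i^2-\frac{T-1}{m(m-1)}\sum_{\substack{i,j\le m\\ i\ne j}}H_{ij}Y_iY_j .
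\end{equation}
This is an unbiased forecast of the mean squared residual that least squares will produce once all $T$ outcomes arrive.

\medskip\noindent\emph{Step 2: Set the sample size.} Enroll $k=\lceil4n\{\max(\hat r,2r_0)+C_2\varepsilon\}\rceil$ further participants, so that $N=T+k$.

\medskip\noindent\emph{Step 3: Test.} After follow-up, regress $Y$ on $\phi(W)$ among the first $T$ participants, using the least squares solution of minimum norm. Let $\hat f$ be the fitted function truncated to $[0,1]$. For the other $k$ participants put $\xi_i=(2A_i-1)\{Y_i-\hat f(W_i)\}$, with mean $\bar\xi$ and mean square $\hat q$. Reject if
\[
\sqrt k\,\bar\xi>(z_\alpha+C_1n^{-1/3})\sqrt{\max(\hat q,r_0)} .
\]

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{as:rand}--\ref{as:err} hold. There are $C_1,C_2,\varepsilon_0>0$, depending only on $(\alpha,\beta,\kappa)$, such that the design is valid whenever $\varepsilon\le\varepsilon_0$. In that case every $P$ with $v(P)\ge2\kappa$ satisfies
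\begin{equation}\label{eq:upper}
\exc(P)\le4\,\app(P,\phi)+C\Big(\frac1m+\frac D{m^2}+\sqrt{\frac{m+D}n}\Big).
\end{equation}
\end{theorem}

When $\varepsilon>\varepsilon_0$, an unadjusted trial of fixed size $\lceil Cn\rceil$ is valid by Chebyshev's inequality and also satisfies \eqref{eq:upper}. So the bound is always attainable.

The theorem places no moment or rank condition on $\phi(W)$. It allows any misspecification and any treatment effect heterogeneity, and its proof uses only $0\le Y\le1$. The sample size rule never sees a treatment assignment.

\subsection{The Square Law}

A series estimator trained on $M$ records has risk of order $\app+D/M$. The bound \eqref{eq:upper} has this form with $M=m^2$. Let $w(D)=\inf_\phi\sup_{P\in\cC}\app(P,\phi)$, with the infimum over vectors of $D$ regressors.

\begin{corollary}\label{cor:square}
Suppose Assumptions~\ref{as:rand}--\ref{as:err} hold. Let $\cF$ consist of functions of $W$ and contain the constant $\kappa$. Suppose that, for some $K$ and all $M\ge1$,
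\[
\cR(M)\le K\cR(2M),\qquad \inf_{D\ge1}\{w(D)+D/M\}\le K\cR(M).
\]
There are constants $c,C$, depending also on $K$, such that for $n\ge Cm^3$,
\[
c\{1/m+\cR(m^2)\}\ \le\ \exc^*(\cC)\ \le\ C\{1/m+\cR(m^2)\}.
\]
\end{corollary}

The two conditions say that the learning curve decays at most polynomially and that series estimators are rate optimal. The following examples use standard minimax rates for regression (Yang, 1999; Tsybakov, 2009).

\medskip\noindent\emph{Linear models.} Let $W$ indicate one of $D$ equally likely strata, with arbitrary event probabilities in $[\kappa,1-\kappa]$. Then $\cR(M)\asymp\min(1,D/M)$, and the optimal excess has order
\[
\min(1,\ 1/m+D/m^2).
\]
By Theorem~\ref{thm:upper}, this order is attainable for every linear model with $D$ terms and every covariate distribution.

The threshold $m\asymp\sqrt D$ does not require $n\ge Cm^3$. Suppose only that $m\to\infty$ and $m+D=o(n)$. If $m/\sqrt D\to\infty$, the excess tends to zero. If $m/\sqrt D\to0$, apply Theorem~\ref{thm:lower}(i) to the stratified class with $m^2\ll M\ll D$. Unobserved strata give $\cR(M)\ge(1/2-\kappa)^2(1-1/D)^M$. Hence $\liminf\exc^*\ge(1-2\kappa)^2$, which is the largest saving $1-v(P)$ that the class offers.

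\medskip\noindent\emph{Smooth regression functions.} Let $W$ be uniform on $[0,1]^d$. Let $\cF$ be the functions in the unit H\"older ball of smoothness $s$ with values in $[\kappa,1-\kappa]$. Then $\cR(M)\asymp M^{-2s/(2s+d)}$, and piecewise polynomials give $w(D)=O(D^{-2s/d})$. The optimal excess has order
\[
m^{-1}+m^{-4s/(2s+d)} .
\]
The upper bound holds for every covariate distribution on $[0,1]^d$.

For comparison, sizing the trial by the prediction error of a model fitted to the $m$ outcomes leaves a worst-case excess of order at least $m^{-2s/(2s+d)}$. The optimal excess is even smaller than the minimax error $m^{-1/2}+m^{-4s/(4s+d)}$ for estimating $v(P)$ (Robins et al., 2008, 2009). The reason is that approximation error makes the forecast conservative, while mean-zero noise costs power only in proportion to its variance.

\section{Impact of Pipeline Variables and the Working Model}\label{sec:impact}

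Assumptions~\ref{as:rand}--\ref{as:err} remain in force.

\subsection{Baseline Variables of Pipeline Participants}

\begin{theorem}\label{thm:nopipe}
Let $W\in\mathbb R^D$ and $m<D$. Consider a valid design in which $N$ depends only on $U,O_1,\dots,O_m$. Then
\[
\sup_P E_P(N)\ge n\big(1-C\sqrt{m/n}\big),
\]
where the supremum is over $P\in\cP_0$ such that $f_P$ is linear in $W$, $E(Y)=1/2$ and $R_W^2=(1-2\kappa)^2$.
\end{theorem}

When $\sqrt D\ll m<D\ll n$, such a design saves essentially nothing at some of these distributions. The design of Section~\ref{sec:design} saves the fraction $R_W^2-o(1)$ at all of them. Each has $\gamma=0$, so the pipeline baseline variables make no contribution to the precision formula of Qian et al.\ (2019). The proof uses an ill-conditioned covariate distribution, an obstruction to variance estimation also noted by Kong and Valiant (2018).

\subsection{Logistic Regression}

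\begin{theorem}\label{thm:logistic}
Fix $a\in(0,1)$ and an integer $k$ with $a<k/(k+1)$. Let $W$ consist of $k$ independent categorical variables, each uniform on $J$ levels, coded by $D=kJ$ indicators. Let $L$ be empty, and let $\cF$ be the main-terms logistic regression functions with values in $[\kappa,1-\kappa]$. If $J\to\infty$, $m\le D^a$ and $m/n\to0$, then $\liminf\exc^*(\cC)>0$.
\end{theorem}

Linear and logistic models with $D$ terms can both be learned from order $D$ records. For sizing a trial they behave very differently: no power of $D$ below one guarantees the full logistic gain. Kong and Valiant (2018) obtain sublinear estimation results for a correctly specified logistic model with Gaussian covariates. Here the covariates are categorical, and power must also hold when the model is wrong.

\subsection{Short-term Outcomes}

\begin{corollary}\label{cor:learned}
Let $\phi$ be computed, by any algorithm, from the available data on a separate block of $T'$ enrolled participants who are used for nothing else. Then Theorem~\ref{thm:upper} remains true with $4\,\app(P,\phi)$ replaced by $4E\{\app(P,\phi)\}+T'/n$.
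\end{corollary}

This follows by conditioning on the block. For example, suppose that $L$ is binary and $E(Y\mid W,L)$ depends only on $L$. Then $f_P$ is an affine function of $E(L\mid W)$, with slope at most one in absolute value. Take $\phi=(1,\hat E(L\mid W))$, with the predictor trained on $T'=o(n)$ pipeline participants. If its mean squared error tends to zero and $v(P)\ge2\kappa$, the bound on the excess vanishes whenever $m\to\infty$ and $m=o(n)$. This holds however slowly $m$ grows and however complex the predictor is. Validity does not depend on the assumed relation between $L$ and $Y$.

A short-term outcome can thus enable a large sample size reduction, although it leaves the efficiency bound at complete follow-up unchanged. This agrees with Theorem~\ref{thm:lower}(i), because $\cR$ treats the law of $(W,L)$ as known.

\section{Discussion}\label{sec:discussion}

An efficiency bound describes the gain available at the final analysis. The gain that can be turned into a smaller trial depends also on what is known when enrollment closes. Theorem~\ref{thm:lower} limits it for every class and every adjustment method, and Theorem~\ref{thm:upper} shows that least squares reaches the limit for linear and smooth classes.

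Our results have several limitations. The rates match up to constants, and Corollary~\ref{cor:square} assumes $n\ge Cm^3$. The design was chosen to allow a finite sample proof: it leaves $T$ participants out of the final comparison, and its constants are not optimized. We report no simulations, and practical use would require calibration. The early participants must come from the same population as the later ones.

Two questions remain open. Theorem~\ref{thm:logistic} shows that the square law is not attainable for every class, and we do not have an exact description of the classes for which it is. Also, unblinded short-term outcomes from the pipeline carry information related to $\Delta$ itself, and our lower bounds do not cover designs that use them.

\section*{References}
\begin{small}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Cox, D. R. (1952). Estimation by double sampling. \emph{Biometrika} 39, 217--227.
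\item Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. \emph{Biometrika} 101, 269--284.
\item Fan, K. (1953). Minimax theorems. \emph{Proc. Natl. Acad. Sci.} 39, 42--47.
\item Forster, J. and Warmuth, M. K. (2002). Relative expected instantaneous loss bounds. \emph{J. Comput. System Sci.} 64, 76--102.
\item Gavalakis, L. and Kontoyiannis, I. (2021). An information-theoretic proof of a finite de Finetti theorem. \emph{Electron. Commun. Probab.} 26.
\item Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. \emph{Electron. J. Stat.} 4, 1476--1526.
\item Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. \emph{NeurIPS} 31.
\item Kothari, P. K. and Livni, R. (2018). Improper learning by refuting. \emph{ITCS}.
\item Li, X., Li, S. and Luedtke, A. (2021). Estimating the efficiency gain of covariate-adjusted analyses in future clinical trials using external data. arXiv:2104.14752.
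\item Lin, W. (2013). Agnostic notes on regression adjustments to experimental data. \emph{Ann. Appl. Stat.} 7, 295--318.
\item Maeda, H., Hattori, S. and Friede, T. (2026). Blinded sample size re-estimation accounting for uncertainty in small sample mid-trial estimation. arXiv:2602.03218.
\item Mourtada, J., Va\v{s}kevi\v{c}ius, T. and Zhivotovskiy, N. (2021). Distribution-free robust linear regression. \emph{Math. Stat. Learn.} 4, 253--292.
\item Mutreja, S. and Shafer, J. (2023). PAC verification of statistical algorithms. \emph{COLT}.
\item Qian, T., Rosenblum, M. and Qiu, H. (2019). Improving precision through adjustment for prognostic variables in group sequential trial designs. arXiv:1910.05800.
\item Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}.
\item Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2, 335--421.
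\item Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3, 1305--1321.
\item Schuler, A. (2021). Designing efficient randomized trials: power and sample size calculation when using semiparametric efficient estimators. arXiv:2104.10784.
\item Stein, C. (1945). A two-sample test for a linear hypothesis whose power is independent of the variance. \emph{Ann. Math. Statist.} 16, 243--258.
\item Tsiatis, A. A., Davidian, M., Zhang, M. and Lu, X. (2008). Covariate adjustment for two-sample treatment comparisons in randomized clinical trials. \emph{Stat. Med.} 27, 4658--4677.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Vadhan, S. (2017). On learning vs.\ refutation. \emph{COLT}.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
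\item Van Lancker, K., Betz, J. and Rosenblum, M. (2022). Combining covariate adjustment with group sequential, information adaptive designs to improve randomized trial efficiency. arXiv:2201.12921.
\item Wittes, J. and Brittain, E. (1990). The role of internal pilot studies in increasing the efficiency of clinical trials. \emph{Stat. Med.} 9, 65--72.
\item Yang, Y. (1999). Minimax nonparametric classification, Part I: Rates of convergence. \emph{IEEE Trans. Inform. Theory} 45, 2271--2284.
\end{list}
\end{small}

\newpage
\appendix
\section*{Supplementary Material}
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

Section~\ref{app:proofs} proves the results of the main paper, and Section~\ref{app:aux} proves two auxiliary lemmas. We write $x\vee y=\max(x,y)$. We use the facts that $\hel^2$ is at most the Kullback--Leibler divergence, is at most twice the total variation distance, and does not increase on passing to a function of the data.

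\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:compare}}

Since $v_0\le1$, we may assume that $n$ exceeds any fixed constant.

\medskip\noindent\emph{Step 1: A bounded transform of the sample size.}
Let $\lambda=\Phi'(z_\beta)/\Phi'(z_\alpha)\ge1$ and $\ell=\log\lambda=z(z_\alpha-z_\beta)/2$. For $x>0$ put $u=z\sqrt x$ and
\[
\Psi(x)=\Phi(u/2-\ell/u)-\lambda\Phi(-u/2-\ell/u).
\]
Then $\Psi(0+)=0$, $\Psi<1$, $\Psi(1)=1-\beta-\lambda\alpha$, and
\[
\Psi'(x)=z^2\Phi'(u/2-\ell/u)/(2u)>0 .
\]
The sign of $\Psi''(x)$ is that of $\ell^2-u^2-u^4/4$. This decreases in $u$ and is negative at $u=z$. So, for some $x_0\in[0,1)$, $\Psi$ is convex up to $x_0$ and strictly concave beyond it, with $\Psi''(1)<0$.

Assumption~\ref{as:err} says that $\Psi(1)>\Psi'(1)$, that is, the tangent at $1$ lies strictly above $\Psi$ at $0$. By the shape of $\Psi$, the tangent lies strictly above it at every $x\ne1$.

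Choose $0<x_-<1<x_+$ with $\Psi(x_-)<\Psi(1)-\Psi'(1)$ and $\Psi(1)+\Psi'(1)(x_+-1)>1$. Let $\tilde\Psi(x)=\Psi(x\vee x_-)$ for $x\le x_+$, and $\tilde\Psi(x)=1$ for $x>x_+$. The function
\[
G(x)=\{\tilde\Psi(x)-\Psi(1)\}/\Psi'(1)
\]
is bounded and nondecreasing. The difference $x-1-G(x)$ is bounded away from zero outside each neighborhood of $1$. Near $1$, both this difference and $G(x)^2$ have exact order $(x-1)^2$. Hence, for some $c_0>0$,
\begin{equation}\label{eq:G}
x-1\ge G(x)+c_0G(x)^2\qquad(x\ge0).
\end{equation}

\medskip\noindent\emph{Step 2: The constraint imposed by validity.}
Fix $P\in\cP_0$ and write $v=v(P)\in[2\kappa,1]$. We show that
\begin{equation}\label{eq:constraint}
E_P\,G\{N/(nv)\}\ge-C\sqrt{m/n}.
\end{equation}
Put $s=(2A-1)\{Y-f_P(W)\}$ and $t=2\delta/v\le Cn^{-1/2}$, and define $dP_1=(1+ts)\,dP$. We have $E_P(s\mid W,A)=E_P(s\mid W,L)=0$. So $P_1$ satisfies Assumption~\ref{as:rand}, and $Z$ has the same law under $P$ and $P_1$. Also $\Delta(P_1)=2tE_P[Y\{Y-f_P(W)\}]=\delta$.

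Consider the experiment in which the first $m$ records come from $P$ and the rest from $P_1$. By Pinsker's inequality, its total variation distance from sampling entirely under $P_1$ is at most $t\sqrt m$. Let $\cI$ be generated by $U,O_1,\dots,O_m$ and all $Z_i$ with $i>m$. These variables determine $N$, and they have the same law in this experiment as under $P$.

Let $\pi$ be the rejection probability given $\cI$ in this experiment, minus $\lambda$ times the rejection probability given $\cI$ under $P$. Then $\pi\le1$, and validity gives
\begin{equation}\label{eq:pi}
E_P(\pi)\ge\Psi(1)-C\sqrt{m/n}.
\end{equation}

Suppose $N\le x_+nv$, and put $N'=N\vee\lceil x_-nv\rceil$. Given $\cI$, the test depends only on the independent records $O_{m+1},\dots,O_{m+N'}$. Their likelihood ratio is $\Lambda=\prod_i(1+ts_i)$. By the Neyman--Pearson lemma,
\[
\pi\le P_1(\Lambda>\lambda\mid\cI)-\lambda P(\Lambda>\lambda\mid\cI).
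\]
Let $\sigma_i^2=E_P(s_i^2\mid Z_i)$ and $V=t^2\sum_{i=m+1}^{m+N'}\sigma_i^2$. Since $E\sigma_i^2=v/4$ and $t^2v/4=z^2/(nv)$,
\[
\Big|\frac V{z^2}-\Big(\frac N{nv}\vee x_-\Big)\Big|\le\Xi:=\frac Cn\Big\{1+\max_{j\le x_+n+1}\Big|\sum_{i=m+1}^{m+j}(\sigma_i^2-v/4)\Big|\Big\}.
\]
Doob's inequality gives $E\,\Xi\le Cn^{-1/2}$.

Because $|s_i|\le1$, the conditional mean of $\log(1+ts_i)$ is $-\{1+O(t)\}t^2\sigma_i^2/2$ under $P$ and $\{1+O(t)\}t^2\sigma_i^2/2$ under $P_1$. Under both, its conditional variance is $\{1+O(t)\}t^2\sigma_i^2$ and its third absolute central moment is $O(t^3\sigma_i^2)$.

If $\Xi\le x_-/2$, then $V$ lies in a fixed compact subset of $(0,\infty)$. The Berry--Esseen theorem gives $\pi\le\Psi(V/z^2)+Ct$, and therefore
\[
\pi\le\tilde\Psi\{N/(nv)\}+C(\Xi+t).
\]
After enlarging $C$, this also holds if $\Xi>x_-/2$ or $N>x_+nv$, since $\pi\le1$. Taking expectations and using \eqref{eq:pi} proves \eqref{eq:constraint}.

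\medskip\noindent\emph{Step 3: Change of measure.}
Now write $G$ for $G\{k/(nv_0)\}$, a function of the integer $k$. Monotonicity and \eqref{eq:constraint} give $E_{Q'}G\ge-C\sqrt{m/n}$. If $q,q'$ are the mass functions of $Q,Q'$, then
\begin{align*}
E_{Q'}G-E_QG&=\sum G\big\{2\sqrt q\,(\sqrt{q'}-\sqrt q)+(\sqrt{q'}-\sqrt q)^2\big\}\\
&\le c_0E_QG^2+(c_0^{-1}+\|G\|_\infty)\,\hel^2(Q,Q').
\end{align*}
With \eqref{eq:G}, this yields $E_Q\{k/(nv_0)\}-1\ge-C\,\hel^2(Q,Q')-C\sqrt{m/n}$. Multiplying by $v_0\le1$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix a valid design and a finitely supported prior on $\cF$. Draw $g$ from the prior, and then an infinite sequence of records from $P_g$. Write $f=f_{P_g}$. Let $g_j$ be the posterior mean of $g$ given the first $j$ records. It takes values in $[\kappa,1-\kappa]$, and $f_j=E_\mu(g_j\mid W)$ is the posterior mean of $f$. Define
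\[
e_j=E\|g-g_j\|^2,\qquad \tilde e_j=E\|f-f_j\|^2 .
\]
Both sequences are nonincreasing and bounded by one. By orthogonality of martingale increments, $E\|g_{j+i}-g_j\|^2=e_j-e_{j+i}$.

Let $\eta=C\sqrt{m/n}$ be the last term in Lemma~\ref{lem:compare}, and let $B=E\{\exc(P_g)\}+\eta$. We may assume that $B$ is finite. The lemma with $Q=Q'$ shows that $B\ge0$.

Fix $j$ and call the first $j$ records $S$. Run the trial on the subsequent records, without showing it $S$. Given $S$, let $Q$ be the conditional law of $N$, and let $Q'$ be the law of $N$ under $P_{g_j}$. This distribution need not belong to $\cC$, but it belongs to $\cP_0$. Since $v(P)=4E\{f_P(1-f_P)\}$,
\begin{equation}\label{eq:vgap}
E\,v(P_{g_j})=E\,v(P_g)+4\tilde e_j .
\end{equation}

In the two experiments defining $Q$ and $Q'$, the variables $U$ and $(W_i,A_i,L_i)_{i\ge1}$ have the same joint law. Given these variables, $S$ and the preceding outcomes, the $i$th outcome of the trial has success probability $g_{j+i-1}(W_i,L_i)$ in the first experiment and $g_j(W_i,L_i)$ in the second. The divergence of Bernoulli$(a)$ from Bernoulli$(b)$ is at most $(a-b)^2/\{b(1-b)\}$. Only $m$ outcomes enter $N$, so the chain rule gives
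\[
E\,\hel^2(Q,Q')\le\frac1{\kappa(1-\kappa)}\sum_{i=1}^m E\|g_{j+i-1}-g_j\|^2\le Cm(e_j-e_{j+m}).
\]
Apply Lemma~\ref{lem:compare} given $S$, with $v_0=v(P_{g_j})$. Averaging over $S$ and using \eqref{eq:vgap}, we obtain a constant $C_0\ge4$ such that
\begin{equation}\label{eq:key}
B\ge4\tilde e_j-C_0m(e_j-e_{j+m})\qquad\text{for every }j\ge0 .
\end{equation}

Averaging \eqref{eq:key} over $j=0,m,\dots,M-m$ gives
\begin{equation}\label{eq:bayes1}
B\ge4\tilde e_M-C_0m^2/M .
\end{equation}
Under the condition in (ii), $\tilde e_j=e_j$. With $\theta=4/(C_0m)\le1$, inequality \eqref{eq:key} becomes $e_{j+m}\le(1-\theta)e_j+\theta B/4$. Iterate this from $j=M$ to $2M$. Since $B\ge0$ and $e_M\le\cR(M)$,
\begin{equation}\label{eq:bayes2}
B\ge4\tilde e_{2M}-4\exp\{-4M/(C_0m^2)\}\,\cR(M).
\end{equation}

It remains to maximize over priors. Estimators from $j$ records may be taken to be $[0,1]$-valued functions of the records and of $w$. They form a convex, weakly compact subset of $L^2(P_{1/2}^{\,j}\otimes\mu)$, where $P_{1/2}$ corresponds to $g\equiv1/2$. Each $P_g^{\,j}$ has a bounded density with respect to $P_{1/2}^{\,j}$. The average risk is therefore convex and weakly lower semicontinuous in the estimator, and it is affine in the prior. Under these conditions the infimum and supremum may be interchanged (Fan, 1953). So the supremum of $\tilde e_j$ over finitely supported priors is $\cR(j)$. Since $B\le\sup_{\cC}\exc+\eta$, inequalities \eqref{eq:bayes1} and \eqref{eq:bayes2} give (i) and (ii).

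For (iii), apply Lemma~\ref{lem:compare} with $Q$ generated by $g\equiv\kappa$ and $Q'$ by $g\equiv\kappa+t$, where $0<t\le1/2-\kappa$. The second value of $v$ exceeds the first by at least $2(1-2\kappa)t$, and $\hel^2(Q,Q')\le Cmt^2$. Take $t$ to be a sufficiently small multiple of $1/m$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

We have $T\ge m$, $D/T\le\varepsilon$ and $\varepsilon\ge1/m+\sqrt{m/n}\ge n^{-1/3}$. In particular, small $\varepsilon_0$ forces $n$ to be large. Let $\mathbf Y=(Y_1,\dots,Y_T)^\top$ and define
\[
r=\frac{\|(I-H)\mathbf Y\|_2^2}T,\qquad
q=\int\{y-\hat f(w)\}^2dP,\qquad
\Gamma=q-\frac1T\sum_{i\le T}\{Y_i-\hat f(W_i)\}^2 .
\]
Then $r,q,|\Gamma|\le1$. Truncation cannot increase the training error, so $q\le r+\Gamma$. All three variables are measurable with respect to $\cS$, the $\sigma$-field of symmetric functions of $O_1,\dots,O_T$. Put $\bar r=r\vee2r_0$. The next two lemmas are proved in Section~\ref{app:aux}.

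\begin{lemma}\label{lem:forecast}
$E(\hat r\mid\cS)=r$ and $E(\hat r-r)^2\le C(1/m+D/m^2)$.
\end{lemma}

\begin{lemma}\label{lem:gap}
$E(\Gamma^2)\le CD/T$ and $E(\Gamma/\bar r)\le CD/T$.
\end{lemma}

\noindent\emph{Type I error.}
Condition on the first $T$ records, and put $\bar q=q\vee r_0$. Then $k\ge8nr_0$ is fixed. The $\xi_i$ are independent and lie in $[-1,1]$. They have second moment $q$ and, by Assumption~\ref{as:rand}, mean $\Delta/2$. For either sign and all $t\ge z_\beta/4$,
\begin{equation}\label{eq:tail}
P\{\pm\sqrt k(\bar\xi-\Delta/2)\ge t\sqrt{\bar q}\}\le\Phi(-t)+Cn^{-1/3}.
\end{equation}
This follows from Chebyshev's inequality if $\var(\xi_i)\le k^{-1/3}$. Otherwise it follows from the Berry--Esseen theorem, since $\var(\xi_i)\le\bar q$ and the third absolute central moment is at most $2\var(\xi_i)$.

Chebyshev's inequality also gives $P(|\hat q-q|>n^{-1/3})\le Cn^{-1/3}$. So, when $\Delta\le0$, the rejection probability is at most
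\[
\Phi\{-(z_\alpha+C_1n^{-1/3})(1-Cn^{-1/3})\}+Cn^{-1/3},
\]
with $C$ not depending on $C_1$. Fix $C_1$ so that this is at most $\alpha$ for all large $n$.

\medskip\noindent\emph{Power.}
Let $\Delta\ge\delta$ and $x=k/(4n\bar q)$, so that $\sqrt k\,\Delta/2\ge z\sqrt{x\bar q}$. Define $x_1<1$ by $z\sqrt{x_1}=z_\alpha+z_\beta/2$. Let $\psi(y)=\Phi(z\sqrt y-z_\alpha)$ for $y\ge x_1$, and $\psi(y)=0$ for $y<x_1$. By \eqref{eq:tail} and the bound on $\hat q$, the conditional power is at least $\psi(x)-Cn^{-1/3}$.

The function $\psi$ is bounded, nondecreasing and smooth near $1$. So there are $a_1,a_2>0$ with
\begin{equation}\label{eq:minorant}
\psi(y)\ge1-\beta+a_1(y-1)-a_2(y-1)^2\qquad(y\in\mathbb R).
\end{equation}
Put $\rho=C_2\varepsilon$, $\zeta=(\hat r-r)1(r\ge2r_0)$ and $\Gamma'=\Gamma+\Gamma^2/r_0\ge-r_0/4$. Then $\hat r\vee2r_0\ge\bar r+\zeta$ and $r_0\le\bar q\le\bar r+\Gamma'\le C$. Hence
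\[
x\ge y:=1+\frac{\zeta+\rho-\Gamma'}{\bar r+\Gamma'} .
\]
The denominator is $\cS$-measurable, so the term in $\zeta$ has mean zero by Lemma~\ref{lem:forecast}. Also $\Gamma'/(\bar r+\Gamma')\le\Gamma'/\bar r$ and $|\Gamma'|\le C|\Gamma|$. The two lemmas give
\[
E(y-1)\ge c\rho-C\varepsilon,\qquad E(y-1)^2\le C(\rho^2+\varepsilon).
\]
By \eqref{eq:minorant}, the power is at least $1-\beta+c\rho-C\rho^2-C\varepsilon$, with $c,C$ not depending on $C_2$. Choosing $C_2$ large and then $\varepsilon_0$ small makes this at least $1-\beta$.

\medskip\noindent\emph{Expected sample size.}
Least squares has no larger training error than any fixed coefficient vector. Thus $E\hat r=Er\le v(P)/4+\app(P,\phi)$.

If $v(P)\ge2\kappa$, then $q\ge v(P)/4\ge3r_0$, and so $r\ge3r_0-\Gamma$. Using $(t-r_0)_+\le t^2/(4r_0)$,
\[
E(2r_0-\hat r)_+\le E(\Gamma+r-\hat r-r_0)_+\le C\,E(\Gamma+r-\hat r)^2\le C\varepsilon .
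\]
Finally,
\[
E(N)/n\le(T+1)/n+4\rho+4E\hat r+4E(2r_0-\hat r)_+\le v(P)+4\,\app(P,\phi)+C\varepsilon .
\]
This proves \eqref{eq:upper}. \qed

\subsection{Proof of Corollary~\ref{cor:square}}

If $n\ge m^3$, then $\sqrt{(m+D)/n}\le1/m+D/m^2$. Minimizing \eqref{eq:upper} over $\phi$ and $D$ gives the upper bound.

For the lower bound, take $M=2^jm^2$ in Theorem~\ref{thm:lower}(ii), with $j$ fixed so that $Ke^{-c2^j}\le1/2$. Then
\[
\exc^*(\cC)+C\sqrt{m/n}\ge2\cR(2M)\ge2K^{-j-1}\cR(m^2).
\]
Average this with the bound in Theorem~\ref{thm:lower}(iii). When $n/m^3$ exceeds a large enough constant, the term $C\sqrt{m/n}$ is absorbed by half of the term $c/m$. \qed

\subsection{Proof of Theorem~\ref{thm:nopipe}}

Take $L$ constant and $A$ independent of the other variables. For $b\in\mathbb R^{D-1}$, let $W=(X,\,b^\top X+B)$. Here $X\sim N(0,I_{D-1})$, and $B$ is independently uniform on $\{\kappa,1-\kappa\}$.

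Under $P_b$, let $Y$ have success probability $B$. This is a linear function of $W$, so $P_b$ has the properties in the theorem. Under $P_b'$, let $Y$ be an independent fair coin, so that $v(P_b')=1$. In both cases, draw $b\sim N(0,\tau^2I)$.

Since $m\le D-1$, the Gram matrix $\Sigma$ of $X_1,\dots,X_m$ is almost surely nonsingular. Given $(X_i,B_i,A_i,Y_i)_{i\le m}$, the last coordinates of $W_1,\dots,W_m$ are normal with mean $(B_i)_{i\le m}$ and covariance $\tau^2\Sigma$. The total variation distance of this law from $N(0,\tau^2\Sigma)$ tends to zero as $\tau\to\infty$.

The law of $(X_i,A_i,Y_i)_{i\le m}$ is the same in the two mixtures. By dominated convergence, the distance between the two laws of $O_1,\dots,O_m$ tends to zero. The same is then true of the two laws of $N$. Apply Lemma~\ref{lem:compare} with $v_0=1$ and let $\tau\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:logistic}}

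Let $\sigma$ be the logistic function. Choose $a_0$ with $\sigma(a_0)\in(\kappa,1-\kappa)$ and $\sigma^{(k)}(a_0)\ne0$. This is possible because $\sigma$ is analytic and not a polynomial. For $u$ uniform on $\{-1,1\}^k$, put
\[
F(u)=\sigma\Big(a_0+b\sum_lu_l\Big),\qquad
\omega=E\Big\{F(u)\prod_lu_l\Big\},\qquad
\tilde F(u)=F(u)-\omega\prod_lu_l .
\]
Taylor expansion gives $\omega=b^k\sigma^{(k)}(a_0)+O(b^{k+1})$. Fix $b>0$ so small that $\omega\ne0$ and both $F$ and $\tilde F$ take values in $[\kappa,1-\kappa]$.

Assign an independent random sign to each level of each of the $k$ variables, and let $u(W)$ be the signs of a participant's levels. Consider the two priors $g=F\{u(W)\}$ and $g=\tilde F\{u(W)\}$. The first is supported on $\cF$.

Let $v_1=4E\{F(1-F)\}$. Note that $E\tilde F=EF$ and $E\tilde F^2=EF^2-\omega^2$. As $J\to\infty$, the law of large numbers shows that $v(P_g)$ tends in probability to $v_1$ under the first prior and to $v_1+4\omega^2$ under the second.

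Call a level \emph{private} if exactly one of the first $m$ participants has it. The $k$ variables are independent, so the probability that one of these participants has no private level is at most $m(m/J)^k$. This tends to zero because $a(k+1)<k$.

Suppose each of the $m$ participants has a private level. Select one for each, and condition on all other signs. The outcomes are then independent. Their success probabilities are the same under the two priors, because averaging over any one coordinate of $u$ removes $\prod_lu_l$. The remaining data that determine $N$ have the same law under both priors and are independent of the signs. Hence the total variation distance between the two laws of $N$ tends to zero.

This remains true after conditioning the second prior on $v(P_g)\ge v_1+2\omega^2$, an event whose probability tends to one. By Lemma~\ref{lem:compare}, every valid design has average excess at least $2\omega^2-o(1)$ under the first prior. The $o(1)$ term does not depend on the design. \qed

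\section{Proofs of Auxiliary Lemmas}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:forecast}}

Given $\cS$, the first $m$ participants are a simple random sample from the $T$ participants. All moments below are conditional on $\cS$. The two terms of \eqref{eq:rhat} are unbiased for the diagonal and off-diagonal parts of $\mathbf Y^\top(I-H)\mathbf Y/T$, so $E\hat r=r$. The first term averages numbers in $[0,1]$ and has variance at most $1/m$.

Up to sign, the second term is the average $\bar u$ of $u_{ij}=(T-1)H_{ij}Y_iY_j$ over ordered pairs of distinct sampled indices. With sums over all $T$ participants, let
\[
S_0=\sum_{i\ne j}u_{ij},\qquad S_1=\sum_i\Big(\sum_{j\ne i}u_{ij}\Big)^2,\qquad S_2=\sum_{i\ne j}u_{ij}^2 .
\]
Since $\sum_{i,j}H_{ij}^2\le D$, we have $S_2\le(T-1)^2D$. Since $H-\mathrm{diag}(H)$ has operator norm at most one, $S_1\le(T-1)^2T$.

Write $(a)_j=a(a-1)\cdots(a-j+1)$. Grouping two pairs by the number of indices they share gives
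\[
(m)_2\,E\bar u^2=\frac{2S_2}{(T)_2}+4(m-2)\frac{S_1-S_2}{(T)_3}+(m-2)(m-3)\frac{S_0^2-4S_1+2S_2}{(T)_4}.
\]
The ratio $(a-2)(a-3)/(a)_2$ increases for $a\ge4$. So the contribution of $S_0^2$ to $E\bar u^2$ is at most $\{S_0/(T)_2\}^2=(E\bar u)^2$. Dropping the negative terms and using $m\le T$, we get
\[
\var(\bar u)\le\frac{4D}{m(m-1)}+\frac4m .
\]
The lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:gap}}

The truncated functions $b^\top\phi$ form a bounded VC-subgraph class of index at most $D+2$. Under any probability measure, their $L^2$ covering numbers at radius $t\le1$ have logarithm at most $CD\log(2/t)$. The same holds for the associated squared losses. The largest difference between empirical and expected loss over the class therefore has second moment at most $CD/T$ (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18, Theorems 2.6.7 and 2.14.1). This proves the first claim.

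The second claim is a weighted version of the leave-one-out argument of Forster and Warmuth (2002) and Mourtada et al.\ (2021). The weight $\chi(t)=1/(t\vee2r_0)$ is bounded and Lipschitz.

Take $T+1$ independent records. Let $H^+$ be their projection matrix, $h_i=H^+_{ii}$, $\hat Y_i$ the fitted values, and $e_i=Y_i-\hat Y_i$. Then $\sum_ih_i\le D$ and $r^+:=\sum_ie_i^2/(T+1)\le1$. Let $\ell_i$ be the squared error of the truncated value of $\hat Y_i$, and let $\bar\ell$ be the average of the $\ell_i$.

For the fit that omits record $i$, let $r_{(i)}$ be the mean squared residual, $\bar\ell_{(i)}$ the truncated training error, and $\ell_{(i)}$ the truncated squared error at record $i$. By exchangeability, and because $\sum_i(\ell_i-\bar\ell)=0$,
\begin{equation}\label{eq:loo}
E(\Gamma/\bar r)=\frac1{T+1}E\sum_i\Big[\chi(r_{(i)})(\ell_{(i)}-\bar\ell_{(i)})-\chi(r^+)(\ell_i-\bar\ell)\Big].
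\end{equation}
At most $2D$ indices have $h_i>1/2$, and each contributes at most $C$ to the sum.

Suppose $h_i\le1/2$. Then $\phi(W_i)$ lies in the span of the other regressor vectors, so the usual deletion formulas hold whatever the rank. Omitting record $i$ changes the fitted value at record $j$ by $-H^+_{ji}e_i/(1-h_i)$, and it lowers the residual sum of squares by $e_i^2/(1-h_i)$. Consequently,
\[
|\ell_{(i)}-\ell_i|\le4h_i,\qquad
|r_{(i)}-r^+|\le\frac{2e_i^2+1}T,\qquad
|\bar\ell_{(i)}-\bar\ell|\le\frac{4\sqrt{(T+1)h_i}\,|e_i|+1}T .
\]
For the first bound, the fitted value at record $i$ moves by at most $2h_i$ if $|e_i|\le1$. If $|e_i|>1$, both fitted values are truncated to the same endpoint. The third bound uses $\sum_j|H^+_{ji}|\le\sqrt{(T+1)h_i}$.

Since $\sum_i\sqrt{h_i}\,|e_i|\le\sqrt{D(T+1)}$, each of the three bounds sums over $i$ to at most $CD$. The sum in \eqref{eq:loo} is therefore at most $CD$, which proves the second claim. \qed

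\end{document}
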